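# Petri Net Reachability Graphs: A Trichotomy for Homomorphisms to Finite Graphs without Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite edge-labelled directed graph $H$. We study the problem of deciding whether the reachability graph of a given labelled Petri net has a homomorphism to $H$. We classify this problem for every $H$ in which each vertex has an incoming edge, and for arbitrary $H$ when nets may have silent transitions. It is in 2ExpTime, or Ackermann-complete, or undecidable. The case depends on how often paths must merge in a witness that no homomorphism exists, and it can be computed from $H$. Unlabelled nets are included: 2-colourability of their reachability graphs is Ackermann-complete, and 3-colourability is undecidable.

## 1. Introduction

*Graph properties of Petri nets.* Darondeau, Demri, Meyer and Morvan [7] asked which properties of the shape of a reachability graph can be decided from the net. They proved that one fixed first-order sentence about the edge relation is already undecidable. They also showed that existential sentences are decidable, by running several copies of the net and calling the reachability algorithm [17]. Their results concern whole logical fragments, and give no test for an individual property. In closing, they propose studying fragments of monadic second-order logic that quantify over sets of markings only.

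*Motivations.* A basic fragment of this kind consists of the sentences saying that the markings can be split into classes $X_1,\dots,X_n$ with no edges of prescribed kinds between prescribed classes. Such a sentence says that the graph has a homomorphism to a finite graph $H$, or is *$H$-colourable*. In verification terms, the finite system $H$ is an abstraction of the net. We want to know exactly which $H$ give a decidable problem.

On finite inputs, $H$-colouring is the constraint satisfaction problem [9], classified by Bulatov [2] and Zhuk [21]. Periodic infinite inputs were studied by Freedman [10] and Chen [3]. The closest work is the dichotomy of Cuvelier and R. Morvan [5, 19]: on automatic structures, the problem is decidable exactly when $H$ has *finite duality*, that is, when finitely many obstructions account for all negative instances.

Neither half of that theorem transfers to nets. Reachability graphs have no effective automatic presentation [7]. In the other direction, a reduction cannot build whatever graph it likes. Transitions are monotone, and each vertex must be generated along a path that has to be coloured as well.

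*Contributions.* We find the border for nets, and it lies elsewhere. A finite rooted graph with $v$ vertices and $e$ edges has $e-v+1$ *merges*. Let $\mu(H)$ be the least number of merges that always suffices in a rooted obstruction to $H$-colourability. If every vertex of $H$ has an incoming edge, we prove the following (Theorem 3.1).

- If $\mu(H)=0$, the problem is in 2ExpTime.
- If $0<\mu(H)<\infty$, it is Ackermann-complete.
- If $\mu(H)=\infty$, it is undecidable, even with two unbounded places.
- One can compute from $H$ which case holds.

For these properties, then, running boundedly many copies of the net after a coverability analysis decides everything that is decidable at all. With silent transitions the classification covers every finite $H$, and the decidable cases go beyond finite duality.

The main work is to show that unboundedly many merges always allow zero tests. We isolate a finite algebraic condition on $H$. Its failure yields a simulation of counter machines, and its truth yields a bound on obstructions.

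*Structure of the paper.* Section 2 sets up the problem and the algebraic conditions. Section 3 proves the trichotomy. Section 4 applies it to unlabelled nets and to nets with silent transitions.

## 2. Preliminaries

### 2.1. Graphs and colourings

A *graph* has a binary relation $\to_a$ for each letter $a$ of a finite alphabet. With one letter it is *unlabelled*. A *source* is a vertex without incoming edges. A graph is *rooted* if all its vertices are reachable from a distinguished vertex. A *tree* is a finite graph whose underlying undirected multigraph is a tree, so its edges may point either way. The finite rooted graphs with no merges are the *out-trees*.

An *$H$-colouring* of $G$ is a homomorphism $G\to H$. The target $H$ is always finite and nonempty. By compactness, an uncolourable rooted graph has a finite uncolourable subgraph rooted at the same vertex.

The *merge number* $\mu(H)$ is the least $k$ such that every rooted graph that is not $H$-colourable receives a root-preserving homomorphism from a finite rooted graph that has at most $k$ merges and is not $H$-colourable. If there is no such $k$, then $\mu(H)=\infty$.

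A finite graph is a *core* if all its endomorphisms are automorphisms. Every finite graph retracts onto a core.

**Lemma 2.1.** *Let $\alpha,\beta$ be automorphisms of a core such that $x\to_a y$ always implies $\alpha x\to_a\beta y$. Then $\alpha=\beta$.*

*Proof.* We may assume that $\beta$ is the identity. The $a$-successors of $x$ are then $a$-successors of $\alpha x$, and the $a$-predecessors of $x$ are $a$-predecessors of $\alpha^{-1}x$. Since $\alpha$ has finite order, $x$ and $\alpha x$ have the same successors and predecessors for each label. Moving $x$ to $\alpha x$ and fixing all other vertices is therefore an endomorphism. It is injective only if $\alpha x=x$. ∎

### 2.2. Petri nets

Each transition of a net $N$ carries a letter. The *reachability graph* $G(N)$ has the reachable markings as vertices, with $M\to_a M'$ when a transition labelled $a$ leads from $M$ to $M'$. It is rooted at the initial marking $M_0$. With one letter it is the structure $\mathrm{PURG}(N)$ of [7]. For fixed $H$, the problem $\mathrm{Col}(H)$ is:

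> **input:** a labelled Petri net $N$
>
> **question:** is $G(N)$ $H$-colourable?

**Theorem 2.2** [17, 16, 6, 15]**.** *Reachability in vector addition systems with states (VASS) is decidable and Ackermann-complete.*

We may assume that all counters are zero in the initial and target configurations. The class Ackermann is closed under complement and primitive recursive reductions, and strictly contains 2ExpTime.

### 2.3. Components, joins and chains

Let $H$ have no source. For each vertex $b$ on a directed cycle, let $H_b$ be the subgraph induced by the vertices reachable from $b$. Among these graphs, take those that are maximal in the homomorphism preorder. Their cores are the *components* of $H$. As a homomorphic image of some $H_b$, each component is rooted and has no source.

**Lemma 2.3.** *Let $H$ have no source, and let $G$ be rooted.*

1. *$G$ is $H$-colourable iff it is $K$-colourable for some component $K$.*
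2. *If $G$ contains a copy of a component $K$, then $G$ is $H$-colourable iff it is $K$-colourable.*
3. *$\mu(H)$ is at most the sum of $\mu(K)$ over the components.*

*Proof.* Every vertex of $H$ is reachable from a cycle, so the image of $G$ lies in some $H_b$. This gives (1). For (2), if $G$ maps to a component $K'$, then $K$ maps to $K'$, and by maximality $K'$ maps to $K$. For (3), take one obstruction for each component and identify their roots. ∎

Let $K$ be a component. In the power $K^n$, edges are taken coordinatewise. A *join* of $K$ is a homomorphism $g:K^2\to K$ such that $b\to_a g(x,y)$ whenever $b\to_a x$ or $b\to_a y$.

Let $K^{(n)}$ be the subgraph of $K^n$ induced by the tuples reachable from the diagonal $\{(x,\dots,x):x\in K\}$. Permuting, repeating or deleting coordinates gives homomorphisms between these graphs. An $n$-ary *operation* is a homomorphism $K^{(n)}\to K$ that sends each $(x,\dots,x)$ to $x$.

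For binary operations $u,u'$, a *step* from $u$ to $u'$ consists of a binary operation $f$ and a 4-ary operation $g$ such that
$$g(x,x,y,y)=u(x,y),\qquad g(x,y,x,y)=u'(x,y), \tag{C1}$$
$$x_1\to_a y_1\ \text{ and }\ x_4\to_a y_4\quad\Longrightarrow\quad f(x_1,x_4)\to_a g(y_1,y_2,y_3,y_4). \tag{C2}$$
Here $(x,y)$ and $(x_1,x_4)$ range over $K^{(2)}$, and $(y_1,\dots,y_4)$ over $K^{(4)}$.

A *chain* is a sequence $u_0,\dots,u_m$ of binary operations, with $m\ge0$, $u_0(x,y)=x$ and $u_m(x,y)=y$, together with a step $(f_j,g_j)$ from each $u_{j-1}$ to $u_j$. The shape of this condition follows Day's terms for congruence modularity [8]. Since there are finitely many operations of each arity, the existence of a chain is decidable. So is the existence of a join.

## 3. Colouring Properties of Net Reachability Graphs

**Theorem 3.1.** *Let $H$ be a finite nonempty graph without sources. Exactly one of the following holds, and one can compute which.*

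1. *Every component has a join. Then $\mu(H)=0$ and $\mathrm{Col}(H)$ is in 2ExpTime.*
2. *Every component has a chain, and some component has no join. Then $0<\mu(H)<\infty$ and $\mathrm{Col}(H)$ is Ackermann-complete.*
3. *Some component has no chain. Then $\mu(H)=\infty$ and $\mathrm{Col}(H)$ is $\Pi^0_1$-complete, already for nets with two unbounded places.*

### 3.1. A proof schema for undecidability

A net cannot test a counter for zero, but it can give a marking an extra predecessor exactly when that counter is zero. Information carried by predecessors also drives the undecidability proofs of [7]. Here the extra predecessors will switch a colouring constraint on.

*Construction.* We describe a net by finitely many *locations* and *arrows*. Each location $\ell$ has a finite graph $X_\ell$, its *module*. An arrow from $\ell$ to $\ell'$ consists of an effect $\delta\in\mathbb Z^d$ and a set of labelled edges from $X_\ell$ to $X_{\ell'}$. Effects are zero unless stated otherwise.

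The net has $d$ counter places, one control place for each vertex of each module, and a single control token. Each edge of a module or arrow becomes a transition with the same label. It moves the token along the edge and, for an arrow, adds $\delta$ to the counters. Thus $G(N)$ is the reachable part of a graph made of copies of $X_\ell$, one for each $(\ell,c)$ with $c\in\mathbb N^d$.

There is always a location *init* with module $K$ and no incoming arrow. Initially the token is on its root and the counters are zero. So $G(N)$ contains $K$, and Lemma 2.3(2) lets us replace $H$ by $K$.

Given homomorphisms $p:Z\to X_\ell$ and $p':Z\to X_{\ell'}$, the *connection along $p,p'$* is the arrow with an edge $p(z)\to_a p'(z')$ for each edge $z\to_a z'$ of $Z$. A *link* is a connection together with the connection along $p',p$ with the opposite effect. Links come from the study of finite duality [14]. We use two facts.

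- Colourings $h,h'$ of two module copies respect the edges of a connection or link between them if $hp=h'p'$.
- Suppose that $Z$ and the modules have the form $K^{(n)}$, and that $p,p'$ rearrange coordinates. If the first copy is entirely reachable and the effect can be applied, then the second copy is entirely reachable. Indeed its whole diagonal is reached, because $K$ has no source.

**Proposition 3.2.** *If $H$ has no source and some component $K$ has no chain, then $\mathrm{Col}(H)$ is $\Pi^0_1$-complete, already for nets with two unbounded places.*

*Proof.* Membership follows from compactness. For hardness, take a two-counter machine whose instructions $(q,\mathit{op},q')$ are increments, decrements and zero tests. Each configuration enables at most one instruction, and the halting state $q_h$ enables none. From its initial state $q_0$, the machine first tests both counters for zero and blocks if a test fails. Halting from $(q_0,0,0)$ is $\Sigma^0_1$-complete [18].

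We use $d=2$ and the following locations:

- *init*, *start*, *stop*, $\mathit{gen}_1$ and $\mathit{gen}_2$, with module $K$;
- each machine state, with module $K^{(2)}$;
- for each zero test $\tau$, a *switch* with module $K^{(4)}$ and a *guard* with module $K^{(2)}$.

The arrows are as follows. Maps that are not mentioned are identities.

1. Connect *init* to *start*, $\mathit{gen}_1$ and $\mathit{gen}_2$. Connect $\mathit{gen}_i$ to itself, incrementing counter $3-i$. Connect $\mathit{gen}_i$ to the guard of each test of counter $i$, using $x\mapsto(x,x)$.
2. Link $q_0$ with *start* using $(x,y)\mapsto x$. Link $q_h$ with *stop* using $(x,y)\mapsto y$.
3. For an increment or decrement from $q$ to $q'$, link $q$ with $q'$, with the effect of that instruction.
4. For a zero test from $q$ to $q'$, link $q$ with its switch using $(x,y)\mapsto(x,x,y,y)$, and link $q'$ with its switch using $(x,y)\mapsto(x,y,x,y)$. Add an arrow from the guard to the switch, with an edge $(x_1,x_4)\to_a(y_1,y_2,y_3,y_4)$ whenever $x_1\to_a y_1$ and $x_4\to_a y_4$.

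The guard of a test of counter $i$ is reachable at $c$ exactly when $c_i=0$.

*Suppose the machine does not halt.* Call a configuration *halting* if its run reaches $q_h$. By determinism, the two ends of a machine step are both halting or both non-halting. No configuration $(q_0,c)$ is halting.

Colour all modules $K$ by the identity. Colour the copy at $(q,c)$ by the second projection if $(q,c)$ is halting, and by the first otherwise. For a switch between $(q,c)$ and $(q',c)$, use projection $1$, $2$, $3$ or $4$ according as these two copies use projections $(1,1)$, $(1,2)$, $(2,1)$ or $(2,2)$.

If the guard is present, then $(q,c)\to(q',c)$ is a machine step, so the switch uses projection $1$ or $4$. Colour the guard by its first or second projection accordingly. All edges are respected, so $G(N)$ is $K$-colourable.

*Suppose the machine halts and $G(N)$ has a $K$-colouring.* All module copies along the run are entirely reachable, including *start*, *stop*, the switches and their guards. On each diagonal the colouring is an automorphism of $K$. By Lemma 2.1 these automorphisms coincide, and we may assume they are the identity. Each of these copies is then coloured by an operation.

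A guard and its switch form a step. A link gives binary operations $u,u'$ such that $z\to_a z'$ in $K^{(2)}$ implies both $u(z)\to_a u'(z')$ and $u'(z)\to_a u(z')$. This also yields a step from $u$ to $u'$: take $f=u$ and
$$g(y_1,y_2,y_3,y_4)=\begin{cases}u(y_1,y_4)&\text{if }y_1=y_2\text{ and }y_3=y_4,\\ u'(y_1,y_4)&\text{otherwise.}\end{cases}$$
Following the run from *start* to *stop*, we obtain steps leading from the first projection to the second. This is a chain, a contradiction. ∎

### 3.2. Taming obstructions with chains

In this subsection $K$ is a component with a chain $(f_j,g_j)_{1\le j\le m}$, and all colourings take values in $K$. We prove that $\mu(K)$ is finite.

A nonempty set $L\subseteq K$ is *admissible* if $L^4\subseteq K^{(4)}$ and $L$ is closed under all binary and 4-ary operations. Singletons are admissible. The first lemma is in the spirit of the absorption theorem for preorders in [12].

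**Lemma 3.3.** *Let $L$ be admissible and let $R\subseteq R^-\subseteq L^2$. Suppose that $R$ is transitive, that $R^-$ is closed under each $g_j$, and that $g_j(R,R^-,R^-,R)\subseteq R$ for each $j$. If $xRx$, $yRy$ and $xR^-y$, then $xRy$.*

*Proof.* Note that $R$ is also closed under the $g_j$. Write $\langle x,y\rangle$ for the closure of $\{x,y\}$ under the $g_j$. For any $x,y$ as in the hypothesis,
$$zRz,\qquad xR^-z,\qquad zR^-y\qquad\text{for all }z\in\langle x,y\rangle. \tag{1}$$
Indeed, each of these properties of $z$ holds for $x$ and $y$ and is preserved by the $g_j$.

Take a counterexample with $D=\langle x,y\rangle$ as small as possible. Put $U=\{z\in D:xRz\}$. By transitivity, $U$ is closed under $R$-successors in $D$.

It is also closed under $R$-predecessors in $D$. Suppose that $wRz$ with $z\in U$ and $w\in D\setminus U$. Then $(x,w)$ is a counterexample, so $\langle x,w\rangle=D$. By (1) for this pair, $zR^-w$. Applying $g_j$ to the pairs $(z,z),(z,w),(w,z),(w,w)$ gives $u_{j-1}(z,w)\,R\,u_j(z,w)$. Hence $zRw$ by transitivity, and so $w\in U$, a contradiction.

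Now put $w_j=g_j(x,x,x,y)$. Apply $g_j$ with outer pairs $(x,x)$ and $(y,y)$, and with the middle pairs $(x,x)$ and $(x,y)$ in either order. This gives $w_j\,R\,u_{j-1}(x,y)$ and $w_j\,R\,u_j(x,y)$. So $u_{j-1}(x,y)\in U$ implies $u_j(x,y)\in U$. Since $x\in U$, we get $y\in U$, a contradiction. ∎

A *listed tree* is a tree in which some nodes, including all sources, carry an admissible set, called a *list*. Its colourings must choose from the lists. Write $\mathrm{val}(T,t)$ for the set of colours that colourings of $T$ give to the node $t$.

Every node is reachable from a listed node. So any four colourings give a tuple of $K^{(4)}$ at each node, and operations can be applied to colourings pointwise. In particular, $\mathrm{val}(T,t)$ is empty or admissible.

A listed tree is *critical* if it is uncolourable, but each proper subtree whose sources all carry lists is colourable. Every uncolourable listed tree contains a critical one.

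**Lemma 3.4.** *There is a number $k$, depending only on $K$, such that every critical tree has at most $k$ sources.*

*Proof.* Let $n=|K|$ and let $T$ be critical with very many sources.

*Degrees are at most $n+1$.* At a node $t$, each permitted colour fails to extend to some branch at $t$. Keep one such branch for each colour. If $t$ has an incoming edge, keep the branch of one such edge too. The resulting subtree is listed and uncolourable, so it is $T$.

*Finding repetitions.* Hang $T$ from any node, ignoring directions. Let $T_z$ be the subtree below $z$, and let $\nu(z)$ be the number of sources of $T$ in $T_z$. Unless $z$ is a leaf, some child $z'$ has $\nu(z')\ge(\nu(z)-1)/(n+1)$. Following such children, we find a descending sequence of nodes along which $\nu$ drops by at least $2n+3$ each time. Its length tends to infinity with the number of sources.

For $z'$ below $z$, let $C(z,z')$ be $T_z$ without the nodes strictly below $z'$. Let $Q(z,z')$ be the set of pairs $(h(z),h(z'))$, where $h$ is a list-respecting colouring of $C(z,z')$. These relations compose along the sequence.

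For each node $z$, choose a source $s(z)$ with a directed path to $z$. Let $L(z)$ be the value of that listed path at $z$. It is admissible, because the path is a proper listed subtree.

By Ramsey's theorem, there is a subsequence $z_1,\dots,z_{2n+2}$ on which all $L(z_i)$ equal one set $L$, and all $Q(z_i,z_j)$ with $i<j$ equal one relation $Q$. Then $R=Q\cap L^2$ is transitive.

*Removing a source.* Choose a source $\sigma$ in $T_{z_{n+1}}\setminus T_{z_{n+2}}$ that differs from all the $s(z_i)$. Let $S$ be the set of nodes not reachable from any listed node other than $\sigma$. It contains $\sigma$ and is closed under predecessors. Its nodes are reachable from $\sigma$ inside $S$, and it contains no $z_i$. So $S$ lies in $C(z_{n+1},z_{n+2})$ and avoids both ends.

Each connected piece of $T-S$ is a proper listed subtree, so $T-S$ has a colouring $h$. The path from $s(z_i)$ to $z_i$ avoids $S$, so $h(z_i)\in L$. By the pigeonhole principle, there are $i<i'\le n+1<l<l'$ with
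$$h(z_i)=h(z_{i'})=x,\qquad h(z_l)=h(z_{l'})=y.$$
Thus $xRx$ and $yRy$.

Put $C=C(z_{i'},z_l)$. Let $R^-$ be the set of pairs in $L^2$ that colourings of $C-S$ give to the two ends. Then $R\subseteq R^-$ and $xR^-y$. Each node of $C-S$ is reachable inside $C-S$ from a listed node or from an end. Hence the $g_j$ apply pointwise to colourings whose ends lie in $L$, and $R^-$ is closed under them.

*Restoring the source.* Take colourings $h_1,h_4$ of $C$ and $h_2,h_3$ of $C-S$, all with ends in $L$. Colour $S$ by $f_j(h_1,h_4)$, and colour $C-S$ by $g_j(h_1,h_2,h_3,h_4)$. The first expression is defined because $S$ is reachable from the listed node $\sigma$. No edge enters $S$, and (C2) handles the edges leaving $S$. So this is a colouring of $C$, which proves $g_j(R,R^-,R^-,R)\subseteq R$.

Lemma 3.3 gives $xRy$. Combining the corresponding colouring of $C$ with $h$ outside $C$, we colour $T$, a contradiction. ∎

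We now pass from trees to arbitrary graphs, as in the theory of arc consistency [9]. A *consistent family* on a finite graph $G$ assigns an admissible set $D_v$ to each vertex. For each edge $v\to_a w$, every element of $D_v$ must have an $a$-successor in $D_w$, and every element of $D_w$ must have an $a$-predecessor in $D_v$.

A tree *over* $G$ is a tree with a homomorphism to $G$. If each node has the list $D_v$ of its image $v$, then the tree is colourable. We will use the following converse.

> $(\ast)$ Let $\mathcal T$ be a class of colourable listed trees over $G$ that covers every vertex. Suppose that it is closed under gluing two trees at nodes with the same image, intersecting their lists, and under joining two trees by an edge lying over an edge of $G$. Let $D_v$ be the intersection of all $\mathrm{val}(T,t)$ with $T\in\mathcal T$ and $t$ over $v$. Then $(D_v)$ is a consistent family.

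Indeed, by gluing, each $D_v$ is the value of a single tree, and so is admissible. Joining the trees for $v$ and $w$ by an edge gives the condition on that edge.

The next proof uses the device of a terminal class of subsets, due to Barto and Kozik [1, 13].

**Lemma 3.5.** *A finite graph with a consistent family is $K$-colourable.*

*Proof.* Choose a consistent family with $\sum_v|D_v|$ minimal. If all its sets are singletons, it is a colouring. Suppose otherwise.

Call $(v,B)$ *proper* if $B\subsetneq D_v$ is admissible. Proper pairs exist, since singletons are admissible. A *$(v,B)$-tree* is a tree over the graph in which some nodes over $v$ are *marked*. Marked nodes have list $B$, and any other node over a vertex $w$ has list $D_w$.

For proper pairs, write $(v,B)\vdash(w,C)$ if $C=\mathrm{val}(T,t)$ for some $(v,B)$-tree $T$ and some node $t$ over $w$, called the *output*. We can *substitute* $T$ into a $(w,C)$-tree, by replacing each marked node with the output of a fresh copy of $T$. This leaves the possible colourings of the outer tree unchanged. So $\vdash$ is transitive, and it is clearly reflexive. Choose $(v,B)$ in a terminal class, so that $(v,B)\vdash(w,C)$ implies $(w,C)\vdash(v,B)$.

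If all $(v,B)$-trees were colourable, $(\ast)$ would give a smaller consistent family. So let $T_0$ be an uncolourable one with as few marks as possible.

Let $x$ be any of its marked nodes. Unmarking $x$ gives a colourable tree whose value $C_x$ at $x$ is disjoint from $B$. Hence $(v,B)\vdash(v,C_x)$, and so $(v,C_x)\vdash(v,B)$. By substitution we obtain a $(v,B)$-tree $\Theta_x$ whose output lies over $v$ and has value $B$. Every path in $\Theta_x$ from a mark to the output begins with a copy of a path in $T_0$ from another mark to $x$.

Directed reachability is a partial order on the marks of $T_0$. Choose a mark $x$ that no other mark reaches, and a mark $y$ that reaches no other mark. Then:

- in $\Theta_x$, every path from a mark to the output crosses some edge backwards;
- in $\Theta_y$, every such path crosses some edge forwards.

Let $k$ be the bound of Lemma 3.4. Substitute these trees into one another alternately to get a tree $\Theta$ with output value $B$, in which every path from a mark to the output passes through $\Theta_x$ and then $\Theta_y$, $k+1$ times over. Such a path has at least $k+1$ nodes at which both path edges point outwards.

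Substitute $\Theta$ into $T_0$. The result is uncolourable, so it has a critical subtree $T'$. By consistency, $T'$ contains a mark. It is not contained in the copy of $\Theta$ holding that mark, because $\Theta$ is colourable. So it contains the whole path from that mark to the output of that copy.

From each of the $k+1$ nodes found on this path, follow incoming edges back to a source of $T'$. As $T'$ is a tree, each of these walks meets the path only at its starting node, and the walks are disjoint. So $T'$ has more than $k$ sources, a contradiction. ∎

**Proposition 3.6.** *If a component $K$ has a chain, then $\mu(K)<\infty$.*

*Proof.* Let $G$ be finite, rooted at $r$, and not $K$-colourable. We may assume that $r$ is a source. Otherwise we add a new root with the same outgoing edges as $r$. The new graph is rooted and uncolourable, and it maps to $G$ preserving roots.

Fix $b\in K$. Consider the trees over $G$ all of whose sources lie over $r$. Give their sources the list $\{b\}$, and give no list to other nodes. This class covers every vertex and has the closure properties in $(\ast)$. By Lemma 3.5 it has an uncolourable member, and hence a critical member $T_b$. This tree has at most $k$ sources.

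Identify all sources of all the $T_b$ into a single root. The resulting rooted graph maps to $G$ preserving roots, and has at most $|K|(k-1)$ merges. It is uncolourable, since $T_b$ excludes the colour $b$ at the root. ∎

### 3.3. Deciding properties with boundedly many merges

In this subsection $H$ may have sources. Let $N$ have $d$ places. For any marking $M$, let $\Lambda(M)$ be the set of $b\in H$ such that every finite out-tree of firings from $M$ has an $H$-colouring with root colour $b$. This says that $b$ simulates $M$.

The next lemma is essentially the upper bound of Courtois and Schmitz [4], obtained by Rackoff's method [20]. We prove it in the form we need.

**Lemma 3.7.** *For each $b$, the set $\{M:b\notin\Lambda(M)\}$ is upward closed, and its minimal elements can be computed in doubly exponential time.*

*Proof.* Let $W_n$ be the set of pairs $(M,b)$ refuted by a tree of depth at most $n$. Then $W_0=\emptyset$, and $(M,b)\in W_{n+1}$ iff some firing $M\to_aM'$ has $(M',b')\in W_n$ for all $b'$ with $b\to_ab'$. These sets are upward closed in $M$. They increase strictly until they stabilise.

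Let $w\ge1$ bound the arc weights, and put
$$n_0=|H|,\qquad n_{i+1}=n_i+|H|(wn_i)^{i+1}.$$
We claim that if only $i$ places are kept, the sequence stabilises by stage $n_i$. This is clear for $i=0$.

With $i+1$ places, consider a refuted pair in which some place holds at least $wn_i$ tokens. It remains refuted when that place is deleted, and then a tree of depth at most $n_i$ refutes it. This tree can also be fired with the place present. So at most $|H|(wn_i)^{i+1}$ pairs are added after stage $n_i$, which proves the claim.

For $n\le n_d$, membership in $W_n$ is unchanged when token counts are truncated at $wn_d$. This number is doubly exponential, and we compute the $W_n$ on truncated markings. ∎

**Proposition 3.8.** *If $\mu(H)=0$, then $\mathrm{Col}(H)$ is in 2ExpTime. If $\mu(H)<\infty$, then it is in Ackermann.*

*Proof.* If $\Lambda(M_0)=\emptyset$, then $G(N)$ is uncolourable. The converse holds when $\mu(H)=0$, which proves the first claim. Now let $\mu(H)=k$ and assume $\Lambda(M_0)\ne\emptyset$.

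For a firing sequence $\pi$ through markings $M_1,\dots,M_n$, let $\mathrm{rel}(\pi)$ be the set of pairs $(b_1,b_n)$ such that $H$ has a walk $b_1,\dots,b_n$ with the labels of $\pi$ and with each $b_i\in\Lambda(M_i)$.

A *scheme* is a rooted multigraph with at most $3k+1$ nodes and $4k$ arcs, in which each arc $e$ carries a relation $R_e\subseteq H^2$. There are finitely many schemes. A scheme is *unsatisfiable* if no assignment of colours to its nodes respects all the $R_e$. It is *realised* if its nodes can be assigned markings, with $M_0$ at the root, so that each arc $e$ has a firing sequence $\pi$ between its ends with $\mathrm{rel}(\pi)\subseteq R_e$.

We claim that $G(N)$ is uncolourable iff some unsatisfiable scheme is realised. Any colouring $h$ of $G(N)$ has $h(M)\in\Lambda(M)$, and so satisfies every realised scheme.

Conversely, let $F$ be an obstruction with at most $k$ merges that maps to $G(N)$ preserving roots. Repeatedly delete non-root vertices of in-degree one and out-degree zero. Call the result $F_0$. In $F_0$, the sums of (in-degree $-1$) and of (out-degree $-1$) are both at most $k-1$. So at most $k$ non-root vertices have in-degree at least two, and these include all non-root sinks. It follows that at most $2k$ vertices have out-degree at least two.

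Take these vertices and the root as nodes. They cut $F_0$ into at most $4k$ directed paths. Labelling each path with the relation of its image gives a realised scheme. A satisfying assignment would extend along the paths with colours from $\Lambda$, and then to the deleted out-trees. So the scheme is unsatisfiable. This proves the claim.

It remains to decide whether a scheme is realised. For fixed $R$, consider the pairs of markings joined by some $\pi$ with $\mathrm{rel}(\pi)\subseteq R$. They form the reachability relation between two states of the following VASS. It simulates $N$, and at each marking $M$ it guesses a superset of $\Lambda(M)$. It justifies each omitted colour by subtracting and restoring a minimal element from Lemma 3.7. Its finite control computes the relation of the path with these supersets in place of $\Lambda$. It accepts if that relation is contained in $R$.

As for the existential fragment in [7], we combine copies. Give each arc one block of counters for its current marking and one for its target. Guess a marking for each non-root node, and load it into all blocks that refer to that node. Load $M_0$ for the root. Run the VASS of each arc in turn. Finally, decrement the two blocks of each arc in lockstep. The all-zero final configuration is reachable iff the scheme is realised.

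We have produced a fixed number of reachability instances of doubly exponential size, and Theorem 2.2 applies. ∎

### 3.4. Hardness of the decidable problems

**Proposition 3.9.** *Let $H$ have no source, and let $K$ be a component. If $K$ has a join, then $\mu(K)=0$. Otherwise $\mathrm{Col}(H)$ is Ackermann-hard.*

*Proof.* Let $g$ be a join. Let $G$ be a rooted graph such that all out-trees mapping to it, root to root, are $K$-colourable. Define $\Lambda(v)\subseteq K$ as in Section 3.3.

The set $\Lambda$ is nonempty at the root. For each edge $v\to_aw$, every element of $\Lambda(v)$ has an $a$-successor in $\Lambda(w)$. So all the sets $\Lambda(v)$ are nonempty, and they are closed under $g$. By iterating $g$, choose $h(w)\in\Lambda(w)$ whose $a$-predecessors include those of every element of $\Lambda(w)$, for all $a$. If $v\to_aw$, then $h(v)$ has an $a$-successor in $\Lambda(w)$, so $h(v)\to_ah(w)$. Thus $G$ is colourable, and $\mu(K)=0$.

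Now suppose that $K$ has no join. Take a VASS with states $q_0$ and $q_f$, and use the construction of Section 3.1. Each state is a location with module $K$. Each VASS transition gives a connection along the identity with the same effect, and *init* is connected to $q_0$. Add a location $\ell$ with module $K^2$, and two arrows:

- from *init* to $\ell$, with edges $b\to_a(x,y)$ whenever $b\to_ax$;
- from $q_f$ to $\ell$, with edges $b\to_a(x,y)$ whenever $b\to_ay$.

Suppose that $(q_f,0)$ is not reachable from $(q_0,0)$. Colour all modules $K$ by the identity, the copy at $(\ell,0)$ by the first projection, and the other copies of $K^2$ by the second. This colours $G(N)$.

If $(q_f,0)$ is reachable, then the copies at $(\mathit{init},0)$, $(q_f,0)$ and $(\ell,0)$ are entirely reachable. A $K$-colouring would restrict on them to automorphisms $\alpha,\beta$ and a homomorphism $g:K^2\to K$. Then $(x,y)\mapsto g(\alpha^{-1}x,\beta^{-1}y)$ would be a join. So non-reachability reduces to $\mathrm{Col}(H)$. ∎

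*Proof of Theorem 3.1.* If all components have joins, then $\mu(H)=0$ by Proposition 3.9 and Lemma 2.3, and Proposition 3.8 gives the upper bound. If some component has no chain, then Proposition 3.2 applies, and Proposition 3.8 forces $\mu(H)=\infty$. In particular these two cases exclude each other.

In the remaining case, $\mu(H)$ is finite by Proposition 3.6 and Lemma 2.3. The problem is Ackermann-complete by Propositions 3.8 and 3.9. It is therefore not in 2ExpTime, so $\mu(H)>0$.

Finally, the components are computable, and the existence of joins and chains is decidable. ∎

## 4. Unlabelled Nets and Silent Transitions

### 4.1. Unlabelled reachability graphs

For strongly connected unlabelled targets, the criterion has an explicit form. The *period* of such a graph is the greatest common divisor of the lengths of its directed cycles.

**Corollary 4.1.** *Let $H$ be unlabelled and strongly connected, with at least one edge and with period $p$. If $H$ has no directed cycle of length $p$, then $\mathrm{Col}(H)$ is undecidable. Otherwise it is trivial for $p=1$ and Ackermann-complete for $p\ge2$.*

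*Proof.* The only component is the core $K$ of $H$, which is strongly connected of period $p$. Its vertices split into cyclic classes $D_0,\dots,D_{p-1}$, and these define a homomorphism to the directed cycle $C_p$.

Each class is the set of endpoints of the walks of some large length from a fixed vertex, so it is admissible. The classes form a consistent family on $C_p$. If $K$ has a chain, then $C_p$ maps to $K$ by Lemma 3.5. This proves the first claim.

If $H$ contains $C_p$, then $K=C_p$. For $p=1$ every graph is colourable. For $p\ge2$ there is no join, since distinct vertices have distinct unique predecessors. There is a chain with $m=0$, since $K^{(2)}$ is the diagonal. ∎

Taking the complete loopless graphs on two and three vertices shows that 2-colourability of unlabelled reachability graphs is Ackermann-complete and that 3-colourability is undecidable. More generally, for connected loopless undirected targets with an edge, the decidable cases are the bipartite ones. These are also the polynomial cases in the theorem of Hell and Nešetřil [11].

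### 4.2. When transitions may be silent

A *silent* transition contributes reachable markings but no edges. Write $\mathrm{Col}^\varepsilon(H)$ for the colouring problem on nets with such transitions.

**Theorem 4.2.** *For every finite nonempty graph $H$, the problem $\mathrm{Col}^\varepsilon(H)$ is in 2ExpTime, Ackermann-complete or $\Pi^0_1$-complete, and one can compute which. It is decidable iff there is $k$ such that every finite graph that is not $H$-colourable receives a homomorphism from a tree that has at most $k$ sources and is not $H$-colourable.*

*Proof.* Let $H^\varepsilon$ be $H$ with a new letter $\varepsilon$, interpreted as the full relation. Then $\mathrm{Col}^\varepsilon(H)=\mathrm{Col}(H^\varepsilon)$ and $H^\varepsilon$ has no source, so Theorem 3.1 applies. The only component is the core $K$ of $H^\varepsilon$. Here $K^{(n)}=K^n$, so the set $K$ itself is admissible.

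If the problem is decidable, then $K$ has a chain. Given a finite uncolourable graph, consider all trees over it with the list $K$ at each node. By $(\ast)$ and Lemma 3.5, one of them is uncolourable. Lemma 3.4 bounds the sources of a critical subtree.

Conversely, suppose that the bound $k$ exists, and let $G$ be finite, rooted and not $H^\varepsilon$-colourable. Some uncolourable tree with at most $k$ sources maps to its visible edges. Add a root, and join it to each source by a copy of a path of $G$, possibly empty. This gives an obstruction with at most $k-1$ merges, so Proposition 3.8 applies. ∎

**Example 4.3.** Let $H$ have vertices $0$ and $1$, an $s$-loop at $1$, a $t$-loop at $0$, and edges $x\to_ay$ for $x\le y$. A graph is uncolourable iff a directed $a$-path leads from an endpoint of an $s$-edge to an endpoint of a $t$-edge. These obstructions have boundedly many sources, so $\mathrm{Col}^\varepsilon(H)$ is decidable. Their length is unbounded and $H$ has no finite duality, so the same property is undecidable on automatic structures [5].

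Now delete the edge $0\to_a1$. The connecting path may then zigzag, and unboundedly many sources are needed. The problem becomes undecidable for nets, although on finite graphs it is just undirected connectivity.

## 5. Concluding Remarks

Table 1 summarises the classification. For nets with silent transitions it applies to every $H$, read through $H^\varepsilon$.

| Components of $H$ | $\mu(H)$ | $\mathrm{Col}(H)$ | Unlabelled example |
|---|---|---|---|
| all have joins | $0$ | in 2ExpTime | a loop |
| all have chains, some has no join | finite, positive | Ackermann-complete | 2-colourability |
| some has no chain | $\infty$ | $\Pi^0_1$-complete | 3-colourability |

*Table 1. Summary for finite targets without sources.*

Forward branching in an obstruction is handled by monotonicity. Any bounded positive number of merges costs as much as reachability. Unboundedly many merges can always be turned into zero tests.

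We have not classified targets with sources for nets without silent transitions. The criterion must change there. For example, let $H$ have the edges $\rho\to_a i$ and $i\to_a i'$ for $i\in\{0,1\}$, together with $1\to_s1'$ and $0\to_t0'$. This graph is acyclic, so a colourable reachability graph has depth at most two, and $\mathrm{Col}(H)$ is decidable. Yet $\mu(H)=\infty$. To see this, hang below the root a long zigzag that joins an $s$-edge to a $t$-edge. An obstruction needs a merge over each inner sink of the zigzag.

**Open problem 1.** Classify $\mathrm{Col}(H)$ for targets with sources.

**Open problem 2.** Determine the exact complexities that occur when $\mu(H)=0$.
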